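\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptionWS}{Assumption WS}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\pto}{\to_{\mathbb{P}}}
\newcommand{\se}{\mathsf{se}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Regression Discontinuity Designs\\ When Covariates Determine the Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covariate adjustment in sharp regression discontinuity designs when the score may be a function of the covariates, so that there is no overlap across the cutoff. For covariates that are analytic in the score, the standard least squares adjustment converges to a weighted average of individual effects, and the weights can be negative. We then assume that smooth transformations of the covariates have three times differentiable regressions on the score, together with density, moment and outcome curvature conditions. Any bounded prediction rule trained outside the estimation window gives valid inference, in any dimension, after enough Gaussian smoothing. At each fixed design satisfying further continuity conditions, an explicit rule attains the minimal variance previously obtained under overlap. Finally, we find a limit that binds every honest one-sided confidence procedure. At reference designs where the score is independent of the outcome and the other covariates, adjustments whose first three derivatives are of smaller order than $n^{1/5}$ can be used in full, and no procedure does better than adjustments of any larger order. In one such design, a known signal with wavelength far above $n^{-1/15}$ is fully usable, and one with wavelength far below it is worthless.
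\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, a unit is treated when its score reaches a cutoff, and the effect is estimated from units close to that cutoff. Such units are few, so researchers routinely use predetermined covariates to gain precision. Calonico, Cattaneo, Farrell and Titiunik (2019), hereafter CCFT, justified the most common practice: adding the covariates, possibly with powers and interactions, to the local linear regression. Noack, Olma and Rothe (2026), hereafter NOR, extended the idea to predictions from machine learning. These results suggest that an RD design behaves like an experiment, in which any predetermined covariate may be used and better predictions give shorter intervals.

The analogy has a gap. In a completely randomized experiment, covariates cannot predict treatment. In an RD design they may predict it perfectly, because scores are often computed from covariates. Poverty rates, debt-to-income ratios, composite test scores and algorithmic risk scores are all of this kind. Their inputs are predetermined, and their distribution can vary smoothly through the cutoff, but no value of the inputs occurs on both sides. CCFT require the conditional variance of the included covariates to be invertible, which can then fail. The framework of NOR requires essentially every function of the covariates to have a smooth regression on the score, which then always fails. We ask whether such covariates can be used, how, and to what extent.

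We first show that the difficulty is real. Theorem \ref{thm:ls} gives the probability limit of the CCFT estimator without invertibility, for covariates that are analytic in the score. The limit is a weighted average of individual effects. If the score is a ratio and the researcher controls for a cubic in its numerator and denominator, the estimator is in general inconsistent. Its limit can be negative when no individual effect is.

We then give a remedy. Our main assumption is that \emph{smooth} transformations of the covariates have smooth regressions on the score. Under it and routine conditions on the score and outcome, any bounded prediction rule trained outside the estimation window can be used, provided it is first averaged over Gaussian perturbations of its inputs (Theorem \ref{thm:valid} and Corollary \ref{cor:smooth}). At the usual bandwidth $h\asymp n^{-1/5}$, perturbations of scale $\sigma\gg n^{-1/15}$ suffice. The rule need not converge, and the number of covariates is unrestricted. At a fixed design with some further continuity, the remedy costs nothing to first order: it attains the minimal variance of NOR (Theorem \ref{thm:eff}).

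Our main result is that the scale $n^{-1/15}$ belongs to the problem and not to the remedy. Theorem \ref{thm:limit} considers all one-sided confidence procedures that are honest over our model. It evaluates them at reference designs in which the score is one of the covariates and is independent of the outcome and the others. The best attainable precision is determined, including its constant, by how well the outcome can be predicted by functions whose first three derivatives are of size about $n^{1/5}$. Predictive power that requires rougher functions cannot be used by any procedure, even one that is told the regression function. Experiments have no such limit, since there any known regression function can be subtracted from the outcome.

Our work connects to two literatures. The first is covariate adjustment in RD designs. Besides CCFT and NOR, it includes Fr\"olich and Huber (2019) on nonparametric adjustment, Kreiss and Rothe (2023) on sparse linear adjustment, and Kramer and Krei\ss{} (2023) and Ma, Sasaki and Yu (2026). The device of subtracting a learned function of the covariates, and the variance-minimizing choice of that function, are due to NOR. Narita and Yata (2021) study treatments assigned by an algorithm, and D'Amour et al.\ (2021) explain why overlap is demanding with rich covariates. To our knowledge, the inconsistency and the limit established here are new.

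The second is optimal inference under smoothness constraints. We use the testing approach of Donoho (1994) and Armstrong and Koles\'ar (2018), and the kernel of Sacks and Ylvisaker (1978). Appendix B of Armstrong and Koles\'ar (2018) treats a fixed vector of covariates in a particular smoothness class. The new step here is a least favorable perturbation that changes the covariate distribution while leaving all its smooth moments smooth. Gaussian smoothing of an arbitrary predictor is borrowed from work on certified robustness (Cohen, Rosenfeld and Kolter, 2019).

Section \ref{sec:setup} sets up the problem. Sections \ref{sec:est} and \ref{sec:inf} treat estimation and inference, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\section{Sharp RD Designs Without Covariate Overlap}\label{sec:setup}

We observe a random sample $(Y_i,X_i,\bZ_i)$, $i=1,\dots,n$, with score $X_i$, predetermined covariates $\bZ_i\in\R^d$, treatment $T_i=1(X_i\ge0)$ and outcome $Y_i=Y_i(T_i)$. A \emph{design} is the distribution of one unit. The parameter $\tau$ is the jump of $\mu(x)=\E[Y|X=x]$ at zero. It equals $\E[Y(1)-Y(0)|X=0]$ when the regressions of the potential outcomes are continuous (Hahn, Todd and van der Klaauw, 2001). We say that the covariates determine the score if $X=S(\bZ)$ for some function $S$. Our procedures allow this, do not require it, and do not use $S$.

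Throughout, the kernel $K$ is bounded, even, nonnegative and zero outside $[-1,1]$, and has positive integral. The bandwidth $h$ is nonrandom, with $h\to0$ and $nh\to\infty$. Each estimator below is the coefficient on $T_i$ in a least squares regression with weights $K(X_i/h)$:
\begin{align}
\tilde\tau\quad&:\quad Y_i\ \text{ on }\ 1,\ T_i,\ X_i,\ T_iX_i,\ \bZ_i,\label{eq:ccft}\\
\hat\tau_1(\eta)\quad&:\quad Y_i-\eta(\bZ_i)\ \text{ on }\ 1,\ T_i,\ X_i,\ T_iX_i,\ X_i^2,\label{eq:ll}\\
\hat\tau_2(\eta)\quad&:\quad Y_i-\eta(\bZ_i)\ \text{ on }\ 1,\ T_i,\ X_i,\ T_iX_i,\ X_i^2,\ T_iX_i^2.\label{eq:lq}
\end{align}
The first is the CCFT estimator, with exactly redundant covariates dropped. The other two subtract an adjustment function $\eta$. In \eqref{eq:ll}, the common quadratic term removes curvature shared by the two sides and does not change the local linear asymptotic variance. The local quadratic estimator \eqref{eq:lq} is the bias-corrected estimator of Calonico, Cattaneo and Titiunik (2014) with equal bandwidths.

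For $p\in\{1,2\}$ we write
\[
\hat\tau_p(\eta)=\sum_iw_i\{Y_i-\eta(\bZ_i)\},\qquad \se^2=\sum_iw_i^2\hat\varepsilon_i^2,
\]
where the weights $w_i$ depend only on the scores and $\hat\varepsilon_i$ are the regression residuals.

Accurate prediction does not by itself make these estimators safe. If $X=S(\bZ)$, adding $n^{-1/3}1(S(\bz)\ge0)$ to $\eta$ lowers the estimate by exactly $n^{-1/3}$ and leaves $\se$ unchanged. At $h\asymp n^{-1/5}$ the standard error is of order $n^{-2/5}$, so this small first-stage error drives the coverage of a valid interval to zero.

\subsection{Notation and Regularity Conditions}

For a three times continuously differentiable $\varphi:\R^d\to\R$, define its \emph{roughness}
\[
\|\varphi\|=\max_{0\le k\le3}\ \sup_{\bz\in\R^d}\ \sup_{|\mathbf v|=1}|\partial_{\mathbf v}^k\varphi(\bz)|,
\]
where $\partial_{\mathbf v}$ is a directional derivative and $|\cdot|$ is the Euclidean norm. Let $\mu_\varphi(x)=\E[\varphi(\bZ)|X=x]$. Conditional statements refer to one fixed version of the conditional distribution given $X$. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

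\begin{assumptionWS}
For constants $M>0$ and $L\ge2$, all $x\in[-1,1]$, and all $\varphi$ of finite roughness:\newline
(a) The density of $X$ satisfies $1/L\le f(x)\le L$.\newline
(b) $|\mu(x)-\bar\mu(x)|\le Mx^2/2$, for a function $\bar\mu$ that is linear on $[-1,0)$ and on $[0,1]$.\newline
(c) $\mu_\varphi$ has three continuous derivatives on $[-1,1]$, each bounded by $L\|\varphi\|$.\newline
(d) $\E[Y^4|X=x]\le L$ and $\V[Y-\varphi(\bZ)|X=x]\ge1/L$.
\end{assumptionWS}

Part (b) holds if $|\mu''|\le M$ on each side. Part (d) says that the covariates do not predict the outcome perfectly. No lower bound is placed on the conditional variance of the covariates themselves.

Part (c), which we call weak smoothness, is the substantive condition. It applies the smoothness and balance requirements of CCFT to all smooth transformations of $\bZ$. For a sufficient condition, let $\bZ=\bzeta(X,U)$, where a latent type $U$ has conditional density $\pi(u|x)$ with respect to a measure $\nu$. Suppose that $\bzeta$ and $\pi$ have three continuous derivatives in $x$, those of $\bzeta$ bounded in Euclidean norm, and $\pi$ and its derivatives dominated by a $\nu$-integrable function. Differentiating
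\[
\mu_\varphi(x)=\int\varphi(\bzeta(x,u))\,\pi(u|x)\,d\nu(u)
\]
gives (c), with a constant that depends on these bounds and not otherwise on $d$.

The case $\bzeta(x,u)=\bzeta(u)$ is the model of Lee (2008). The condition also covers $X=S(\bZ)$ under (a), if $\bZ$ has a compactly supported $C^3$ density, $S$ has four bounded continuous derivatives, and $\partial S/\partial z_1$ is bounded away from zero. To see this, take $U=(Z_2,\dots,Z_d)$ and solve for $Z_1$.

\section{Estimation in Sharp RD Designs Without Overlap}\label{sec:est}

We begin with the estimand of the least squares adjustment. In this section $\bZ$ denotes the full list of included regressors, and we suppose that
\begin{equation}\label{eq:analytic}
Y(t)=y_t(X,U),\qquad \bZ=\bzeta(X,U),\qquad \bzeta(x,U)=\sum_{k\ge0}x^k\bzeta_k(U)\ \text{ near }x=0.
\end{equation}
Here $U$ is independent of $X$, $|\bzeta_k|\le C^{k+1}$ for some $C$, and each $y_t$ is bounded and continuous at $x=0$. Every covariate is then balanced at the cutoff. The individual effect is $\Delta(U)=y_1(0,U)-y_0(0,U)$, and $\tau=\E[\Delta(U)]$.

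Least squares does not depend on the scale of a regressor. Combinations of covariates that vanish at the cutoff therefore keep their influence as the window shrinks. Let $\mathcal A_k$ be the space of random variables $a(U)$ such that some linear combination of $1$, $x$ and the coordinates of $\bzeta(x,U)$ equals $x^ka(U)+O(|x|^{k+1})$ almost surely. Passing to lowest-order terms in this way follows de Boor and Ron (1990).

Use the inner product $\langle F,G\rangle=\E\int K(u)F(u,U)G(u,U)\,du$. Let $D(u,U)$ be the residual from projecting $\sgn(u)$ on
\[
\mathcal O=\operatorname{span}\{u^ka(U):\ k\text{ odd},\ a\in\mathcal A_k\}.
\]

\begin{theorem}[Least Squares Without Invertibility]\label{thm:ls}
Let \eqref{eq:analytic} hold for a fixed design, with $f$ continuous and positive at zero. Then
\[
\tilde\tau\pto\E[\omega(U)\Delta(U)],\qquad
\omega(U)=\frac{\int K(u)\sgn(u)D(u,U)\,du}{\langle\sgn,D\rangle}.
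\]
\end{theorem}

The weights have mean one, so a constant effect is estimated consistently. If $\V[\bZ|X=0]$ is invertible, then $\mathcal O$ is spanned by $u$ and $\omega\equiv1$, in agreement with Lemma 1 of CCFT.

Now let the score be a ratio, $X=V/W-c$, whose denominator $W$ is positive, bounded and independent of $X$. Let $\bZ$ consist of the monomials in $(V,W)$ of degree at most three, and take $K(u)=(1-|u|)_+$. Because $V-cW=XW$, these monomials and the constant span the functions $X^kW^l$, $0\le k\le l\le3$. Hence $\mathcal A_1=\operatorname{span}\{1,W,W^2,W^3\}$ and $\mathcal A_3=\operatorname{span}\{W^3\}$.

The space $\mathcal O$ is the orthogonal sum of $u\mathcal A_1$ and the span of $(u^3-\frac25u)W^3$. Put $\Lambda=W^3\,\E[W^3]/\E[W^6]$. The moments $\int K|u|^k=2/\{(k+1)(k+2)\}$ give
\[
D=\sgn(u)-2u+\tfrac{70}{19}\big(u^3-\tfrac25u\big)\Lambda,
\qquad
\omega=\frac{19-7\Lambda}{19-7\,\E[\Lambda]}.
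\]
Units with large denominators are underweighted, and those with $\Lambda>19/7$ receive negative weight. Suppose that one percent of units have $W=2$ and effect $100$, and the rest have $W=1$ and no effect. Then $\tau=1$, while $\tilde\tau$ converges to approximately $-1.26$. Nearby continuous distributions of $W$ give nearly the same limit, and for them the regressors are not collinear.

\section{Inference in Sharp RD Designs Without Overlap}\label{sec:inf}

In both failures above, the fitted adjustment changes quickly across the cutoff. We now show that controlling its roughness restores validity, that this can be done without losing precision at a fixed design, and that no procedure can escape the restriction.

\subsection{Asymptotic Distribution and Valid Inference}

Call a function \emph{trained outside the window} if it is constructed from the scores, the observations with $|X_i|>h$, and any data or randomness independent of the sample. Those observations have zero weight in \eqref{eq:ll} and \eqref{eq:lq}, so none of the estimation sample is set aside. Let
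\[
\mathcal B=\sum_iw_i\mu(X_i)-\tau
\]
be the conditional bias of the \emph{unadjusted} estimator $\hat\tau_p(0)$.

\begin{theorem}[Asymptotic Normality]\label{thm:valid}
Let Assumption WS hold. Let $\hat\eta$ be trained outside the window, with $\sup|\hat\eta|\le B_n$ and $\|\hat\eta\|\le R_n$ for nonrandom $B_n\ge1$ and $R_n$. If $B_n^2/(nh)\to0$ and $nh^7R_n^2\to0$, then for $p\in\{1,2\}$,
\[
\frac{\hat\tau_p(\hat\eta)-\tau-\mathcal B}{\se}\to_d\mathcal N(0,1).
\]
The convergence is uniform over dimensions $d$, designs and training rules satisfying these conditions with the same $M$, $L$, $B_n$ and $R_n$.
\end{theorem}

The adjustment thus adds no first-order bias, and the usual treatments of $\mathcal B$ apply. If $\mu$ has a bounded third derivative on each side and $nh^7\to0$, then $\mathcal B/\se\pto0$ for $p=2$. The robust bias-corrected interval $\hat\tau_2(\hat\eta)\pm1.96\,\se$ then has limiting coverage $95\%$.

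Under Assumption WS alone, $|\mathcal B|\le\frac M2\sum_i|w_i|X_i^2$. With $z$ the $1-\alpha$ standard normal quantile,
\begin{equation}\label{eq:lcb}
\hat c=\hat\tau_1(\hat\eta)-\frac M2\sum_i|w_i|X_i^2-z\,\se
\end{equation}
is therefore a lower confidence bound with uniform asymptotic level $1-\alpha$. It requires the curvature bound for the original outcome only, and does not use $L$.

The roughness of a general prediction rule is unknown and may be infinite. Smoothing bounds it. For a measurable $a$ with $|a|\le B$, a scale $\sigma\in(0,1]$ and $\bxi\sim\mathcal N(0,\mathbf I_d)$,
\begin{equation}\label{eq:smooth}
a^\sigma(\bz):=\E[a(\bz+\sigma\bxi)]\qquad\text{satisfies}\qquad\|a^\sigma\|\le\sqrt6\,B\sigma^{-3}.
\end{equation}

\begin{corollary}[Arbitrary Prediction Rules]\label{cor:smooth}
Let Assumption WS hold, and let $\hat a$ be any measurable function that is trained outside the window and bounded by a fixed constant. If $h(nh)^{1/6}\ll\sigma\le1$, then the conclusion of Theorem \ref{thm:valid} holds for $\hat\eta=\hat a^\sigma$. For $h\asymp n^{-1/5}$, the lower limit on $\sigma$ is $n^{-1/15}$.
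\end{corollary}

\subsection{Asymptotic Efficiency}

Fix the design, and suppose $f$ is continuous at zero. Then $nh\sum_{i:T_i=t}w_i^2\pto c_K/f(0)$ for $t=0,1$, where $c_K$ is the usual local linear ($p=1$) or local quadratic ($p=2$) variance constant. Precision is governed by
\[
\mathcal V(\eta)=\V[Y(1)-\eta(\bZ)|X=0]+\V[Y(0)-\eta(\bZ)|X=0].
\]
Let $m_t(\bz)=\E[Y(t)|X=0,\bZ=\bz]$ and $\eta_0=(m_0+m_1)/2$. As NOR observe, $\eta_0$ minimizes $\mathcal V$, because $\mathcal V(\eta)=\mathcal V(\eta_0)+2\V[\eta(\bZ)-\eta_0(\bZ)|X=0]$.

We assume no smoothness of $m_t$. We add only that $\E[Y(t)^2|X=x]$ is continuous at zero and that, for $|x|\le1$ and all $\varphi$,
\begin{equation}\label{eq:cross}
\big|\E[Y(t)\varphi(\bZ)|X=x]-\E[Y(t)\varphi(\bZ)|X=0]\big|\le L|x|\,\|\varphi\|,\qquad t=0,1.
\end{equation}
This is the analogue, for smooth transformations, of the condition of CCFT on $\E[\bZ Y(t)|X=x]$.

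Take training bands $I_1=(h,g]$ and $I_0=[-g,-h)$ with $g\ge2h$. Let
\[
\mathcal R_t(a)=\E[\{Y-a(\bZ+\sigma\bxi)\}^2\,|\,X\in I_t]
\]
be the error of a rule $a$ in predicting a new unit from its perturbed covariates. Let $\mathcal D$ be a set of functions of finite roughness that is dense in $L^2$ of the distribution of $\bZ$ given $X=0$. We ask that the trained rules $\hat a_0$ and $\hat a_1$ do as well as each fixed member of $\mathcal D$:
\begin{equation}\label{eq:learn}
\mathcal R_t(\hat a_t)\le\mathcal R_t(\varphi)+o_\P(1)\qquad\text{for every }\varphi\in\mathcal D,\quad t=0,1.
\end{equation}

\begin{theorem}[Efficiency Without Overlap]\label{thm:eff}
Let a fixed design satisfy Assumption WS and \eqref{eq:cross}, with $f$ and $\E[Y(t)^2|X=x]$ continuous at zero. Let $\hat a_0,\hat a_1$ be trained outside the window, be bounded by $B_n$, and satisfy \eqref{eq:learn}. Suppose that $\sigma\to0$, and that $B_n$ and $R_n=\sqrt6B_n\sigma^{-3}$ satisfy $gR_n^2\to0$ and the conditions of Theorem \ref{thm:valid}. Then that theorem applies to $\hat\eta=(\hat a_0^\sigma+\hat a_1^\sigma)/2$, and
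\[
nh\,\se^2\pto\frac{c_K}{f(0)}\,\mathcal V(\eta_0).
\]
\end{theorem}

One rule meets these conditions at every such design. Take $h\asymp n^{-1/5}$, $g=2h$, $\sigma=1/\log n$ and $J=\lceil\log n\rceil$. Enumerate the sines and cosines on $\R^d$ with rational frequency vectors. In each band, regress $Y_i$ on the first $J$ of them, evaluated at $\bZ_i+\sigma\bxi_i$ with independent draws $\bxi_i$. Constrain the absolute coefficients to sum to at most $J$. The Appendix verifies the conditions for this rule.

\subsection{The Limit of Covariate Adjustment}

A fixed design cannot reveal whether the roughness restriction is necessary, because the permitted roughness eventually suffices to approximate any fixed regression function. We therefore let the design vary with $n$, and we allow every procedure.

A \emph{reference design} $P_n$ has $X$ uniform on $[-1,1]$ and independent of $(Y,\bW)$, with
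\[
\bZ=(X,\bW),\qquad |Y|\le1,\qquad \E\big[\V[Y|\bW]\big]\ge2/L.
\]
The dimension of $\bW$ and the distribution of $(Y,\bW)$ are otherwise arbitrary and may depend on $n$. The covariates determine the score, Assumption WS holds, and $\tau=0$. Let
\[
v_n(R)=\inf_{\|\eta\|\le R}\V[Y-\eta(\bW)]
\]
be the variance left by the best adjustment of roughness at most $R$.

Fix $\alpha\in(0,1/2)$. A lower confidence bound $\hat c$ is any function of the sample, possibly randomized. It is \emph{honest} if $\limsup_n\sup_PP[\hat c>\tau]\le\alpha$. The supremum is over designs that satisfy Assumption WS with the given $(M,L)$ and have the same covariate dimension as $P_n$. Following Armstrong and Koles\'ar (2018), we judge $\hat c$ by the median of its excess length $\tau-\hat c$ under $P_n$. The procedure may be tailored to $P_n$, so difficulty in learning the regression function plays no role.

The constant in the result comes from the function of Sacks and Ylvisaker (1978),
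\[
q(u)=\sgn(1-c_*u)\,\big(|1-c_*u|-u^2/2\big)_+,\qquad u\ge0,
\]
where $c_*$ minimizes $\kappa=\int_0^\infty q^2$. Define
\[
\ell_n(v)=2M\Big(\frac{z^2v}{nM^2\kappa}\Big)^{2/5}.
\]

\begin{theorem}[Limit of Covariate Adjustment]\label{thm:limit}
Let $P_n$ be any sequence of reference designs.\newline
(a) If $R_n\ll n^{1/5}$, there are a kernel, a bandwidth and an adjustment of roughness at most $R_n$, chosen with knowledge of $P_n$, for which \eqref{eq:lcb} is honest and
\[
P_n\big[\tau-\hat c<\ell_n(v_n(R_n))\big]\to\tfrac12.
\]
(b) If $R_n\gg n^{1/5}$, every honest lower confidence bound satisfies
\[
\limsup_n P_n\big[\tau-\hat c<\ell_n(v_n(R_n))\big]\le\tfrac12.
\]
\end{theorem}

The same function $\ell_n$ appears in both parts, and $R_n/n^{1/5}$ may tend to zero or infinity arbitrarily slowly. The theorem therefore gives the exact first-order optimum, unless a nonvanishing share of the variance is explained only at roughness of order exactly $n^{1/5}$. Outside that case, no procedure improves on subtracting one smooth function of the covariates. Part (b) also applies to the lower endpoint of any honest two-sided interval.

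The proof of (b) explains the limit. Adjustment gains precision by treating an observed imbalance in $\eta(\bZ)$ as chance. If $\eta$ is too rough, an imbalance of the same size can be systematic, although the covariate distribution passes smoothly through the cutoff. An honest procedure cannot distinguish the two.

This also shows why the limit is absent under overlap. For reference designs with $\bZ=\bW$, the proofs of Theorems \ref{thm:valid} and \ref{thm:limit} apply when $\|\cdot\|$ is replaced throughout by the supremum norm on bounded measurable functions. Assumption WS(c) is then a quantitative form of the assumption of NOR, and $v_n(R)$ reaches its minimum at $R=1$.

\section{Examples}\label{sec:ex}

In both examples $\chi$ is an independent random sign, $\lambda=\lambda_n\in(0,1]$, and $\theta\in(0,1)$ satisfies $(1-\theta)^2\ge2/L$. For large $L$, the covariate can explain nearly all the outcome variance. We call it \emph{fully usable} if the optimal median excess length is asymptotic to $\ell_n((1-\theta)^2)$. We call it \emph{worthless} if that length is asymptotic to $\ell_n(\V[Y])$, which Theorem \ref{thm:limit}(a) attains with $R_n=0$.

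\subsection{A Signal of Short Wavelength}

Let $W\sim\mathcal N(0,1)$ and $Y=\theta\cos(W/\lambda)+(1-\theta)\chi$. The regression function has roughness at most $\lambda^{-3}$. The covariate is therefore fully usable if $\lambda\gg n^{-1/15}$.

Three integrations by parts give $|\mathrm{Cov}(Y,\eta(W))|\le C\lambda^3\|\eta\|$, so $v_n(R)\ge\V[Y]-2C\lambda^3R$. If $\lambda\ll n^{-1/15}$, then $R_n=(n^{1/5}\lambda^{-3})^{1/2}$ satisfies both $R_n\gg n^{1/5}$ and $\lambda^3R_n\to0$. By Theorem \ref{thm:limit}(b), the covariate is worthless.

Gaussian smoothing multiplies this signal by $\exp\{-\sigma^2/(2\lambda^2)\}$, and so preserves it when $\sigma\ll\lambda$. The range of $\sigma$ in Corollary \ref{cor:smooth} thus reaches every wavelength above the limit.

\subsection{A Nearly Degenerate Covariate}

Let $W=\lambda\chi'$ for another random sign $\chi'$, and $Y=\theta\chi'+(1-\theta)\chi$. One can think of $W$ as a combination of covariates that varies little among units with the same score. The adjustment $\theta\sin(w)/\sin(\lambda)$ removes the signal and has roughness at most $2/\lambda$. Conversely, $|\mathrm{Cov}(Y,\eta(W))|\le\lambda\|\eta\|$ for every $\eta$.

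Arguing as before, the covariate is fully usable if $\lambda\gg n^{-1/5}$ and worthless if $\lambda\ll n^{-1/5}$. In this example, invertibility of the conditional variance has a sharp quantitative replacement. The conditional standard deviation, in the units used for Assumption WS(c), must be large relative to the bandwidth.

\section{Conclusion}\label{sec:con}

Being predetermined does not make a covariate safe in an RD design. When covariates determine the score, least squares adjustment can change the estimand, and accurate predictions can invalidate inference. Under weak smoothness, a bound on the roughness of the adjustment restores validity, Gaussian smoothing enforces that bound, and its order cannot be improved by any honest procedure.

Our results concern sharp designs and nonrandom bandwidths. The optimality theorem concerns one-sided bounds at the reference designs. It does not determine the constant when the signal has roughness of order exactly $n^{1/5}$.

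\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, T. B., and Koles\'ar, M. (2018), ``Optimal Inference in a Class of Regression Models,'' \emph{Econometrica}, 86, 655--683; arXiv:1511.06028.

Calonico, S., Cattaneo, M. D., Farrell, M. H., and Titiunik, R. (2019), ``Regression Discontinuity Designs Using Covariates,'' \emph{Review of Economics and Statistics}, 101, 442--451; arXiv:1809.03904.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014), ``Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs,'' \emph{Econometrica}, 82, 2295--2326.

Cohen, J., Rosenfeld, E., and Kolter, J. Z. (2019), ``Certified Adversarial Robustness via Randomized Smoothing,'' \emph{Proceedings of the 36th International Conference on Machine Learning}.

D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021), ``Overlap in Observational Studies with High-Dimensional Covariates,'' \emph{Journal of Econometrics}, 221, 644--654.

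de Boor, C., and Ron, A. (1990), ``On Multivariate Polynomial Interpolation,'' \emph{Constructive Approximation}, 6, 287--302.

Donoho, D. L. (1994), ``Statistical Estimation and Optimal Recovery,'' \emph{Annals of Statistics}, 22, 238--270.

Fr\"olich, M., and Huber, M. (2019), ``Including Covariates in the Regression Discontinuity Design,'' \emph{Journal of Business \& Economic Statistics}, 37, 736--748.

Hahn, J., Todd, P., and van der Klaauw, W. (2001), ``Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design,'' \emph{Econometrica}, 69, 201--209.

Kramer, P., and Krei\ss, A. (2023), ``Estimating Average Treatment Effects in Regression Discontinuity Designs with Covariates under Minimal Assumptions,'' arXiv:2310.08976.

Kreiss, A., and Rothe, C. (2023), ``Inference in Regression Discontinuity Designs with High-Dimensional Covariates,'' \emph{Econometrics Journal}, 26, 105--123.

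Lee, D. S. (2008), ``Randomized Experiments from Non-random Selection in U.S. House Elections,'' \emph{Journal of Econometrics}, 142, 675--697.

Ma, J., Sasaki, Y., and Yu, Z. (2026), ``Generic Covariate Adjustment for Regression Discontinuity Designs,'' arXiv:2609.29249.

Narita, Y., and Yata, K. (2021), ``Algorithm is Experiment: Machine Learning, Market Design, and Policy Eligibility Rules,'' arXiv:2104.12909.

Noack, C., Olma, T., and Rothe, C. (2026), ``Flexible Covariate Adjustments in Regression Discontinuity Designs,'' arXiv:2107.07942, version of July 2026.

Sacks, J., and Ylvisaker, D. (1978), ``Linear Estimation for Approximately Linear Models,'' \emph{Annals of Statistics}, 6, 1122--1137.

van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\par\endgroup

\appendix
\section{Proofs}

Write $N=nh$. The letter $C$ denotes constants that do not depend on $n$.

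\subsection{Proof of Theorem \ref{thm:ls}}

Let $\mathcal F$ be the finite-dimensional space spanned by $1$, $x$ and the coordinates of $\bzeta(x,U)$. View its elements as power series whose coefficients are defined up to null sets. Let $\mathcal F_k$ be the subspace on which the coefficients of order below $k$ vanish. These spaces decrease and have intersection $\{0\}$, so $\mathcal F_k=\{0\}$ for large $k$.

Taking the $k$th coefficient maps $\mathcal F_k$ onto $\mathcal A_k$ with kernel $\mathcal F_{k+1}$. Hence $\mathcal F$ has a basis $\{F_{kj}\}$ with $F_{kj}\in\mathcal F_k$, whose $k$th coefficients $\{a_{kj}\}_j$ form a basis of $\mathcal A_k$ for each $k$. The bound on $\bzeta_k$ gives
\[
h^{-k}F_{kj}(hu,U)=u^ka_{kj}(U)+O(h)
\]
almost surely, uniformly in $|u|\le1$ and $U$.

Since $T=(1+\sgn X)/2$ and $TX=(X+|X|)/2$ almost surely, $\tilde\tau$ is the coefficient on $\sgn(X)/2$ in the weighted regression of $Y$ on $\sgn(X)/2$, $|X|/h$ and the $h^{-k}F_{kj}(X,U)$. All these variables are bounded in the window. Their weighted sums of products, divided by $N$, therefore have variance $O(1/N)$. By dominated convergence, the means converge to $f(0)$ times the inner products among the regressors
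\[
\sgn(u)/2,\qquad |u|,\qquad u^ka_{kj}(U),
\]
and the response $\{y_0(0,U)+y_1(0,U)\}/2+\Delta(U)\sgn(u)/2$.

The limiting regressors are linearly independent. Indeed, $K$ is positive on a set of positive measure on each side of zero. A null linear combination is thus, for almost every $U$, the zero polynomial on each side. Comparing the two sides shows that the coefficients on $\sgn(u)$ and $|u|$ vanish. The others vanish because $\{a_{kj}\}_j$ is a basis.

So $\tilde\tau$ converges to the corresponding coefficient of the limiting regression. Because $K$ is even, functions that are odd in $u$ are orthogonal to those that are even. Only the odd regressors and the odd part $\Delta(U)\sgn(u)/2$ of the response matter. Partialling out $\mathcal O$ gives the coefficient $\langle\Delta\sgn,D\rangle/\langle\sgn,D\rangle$. \qed

\subsection{Proof of Theorem \ref{thm:valid} and Corollary \ref{cor:smooth}}

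It suffices to argue along an arbitrary sequence of dimensions, designs and training rules. Constants in this proof depend only on $K$, $M$ and $L$.

\emph{Weights.} Let $\br(u)$ be the vector of regressors in \eqref{eq:ll} or \eqref{eq:lq}, written in terms of $u=x/h$. Put $\br_i=\br(X_i/h)$ and $K_i=K(X_i/h)$, and let $\mathbf e$ select the coefficient on $T$. Then
\[
w_i=N^{-1}\mathbf e'\hat\Gamma^{-1}\br_iK_i,\qquad\hat\Gamma=N^{-1}\sum_iK_i\br_i\br_i'.
\]
The matrix $\Gamma=\int K\br\br'$ is positive definite, $\E\hat\Gamma\succeq\Gamma/L$, and the entries of $\hat\Gamma$ have variance $O(1/N)$. With probability tending to one, therefore, $\hat\Gamma^{-1}$ is bounded, at most $CN$ scores lie in the window, and
\begin{equation}\label{eq:w}
\max_i|w_i|\le C/N,\qquad\sum_i|w_i|\le C,\qquad\sum_iw_i^2\ge1/(CN).
\end{equation}
The last bound follows from $\sum_iw_iT_i=1$ and the Cauchy--Schwarz inequality.

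We work on this event and condition on all scores and all training information. Then $\hat\eta$ is a fixed function $\eta$. The observations in the window are independent, each with its conditional distribution given $X_i$.

\emph{Bias.} Let $\varepsilon_i=Y_i-\mu(X_i)-\{\eta(\bZ_i)-\mu_\eta(X_i)\}$, so that
\[
\hat\tau_p(\eta)-\tau-\mathcal B=\sum_iw_i\varepsilon_i-\sum_iw_i\mu_\eta(X_i).
\]
The weights annihilate $1$, $X_i$ and $X_i^2$. By Assumption WS(c), $\mu_\eta$ is within $LR_nh^3/6$ of a quadratic on $[-h,h]$. The last sum is thus at most $CR_nh^3=o(N^{-1/2})$ in absolute value.

\emph{Normality.} Put $s_i^2=\E\varepsilon_i^2$ and $s^2=\sum_iw_i^2s_i^2$. By Assumption WS(d), $1/L\le s_i^2\le CB_n^2$, and so $s^2\ge1/(CN)$. Also $\V[\eta(\bZ_i)]\le2s_i^2+2\sqrt L\le Cs_i^2$, which gives
\[
\E\varepsilon_i^4\le C\{1+B_n^2\,\V[\eta(\bZ_i)]\}\le CB_n^2s_i^2.
\]
By \eqref{eq:w},
\[
s^{-4}\sum_iw_i^4\,\E\varepsilon_i^4\le CB_n^2\max_iw_i^2/s^2\le CB_n^2/N\to0.
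\]
Lyapunov's theorem gives $\sum_iw_i\varepsilon_i/s\to_d\mathcal N(0,1)$. Chebyshev's inequality gives $\sum_iw_i^2\varepsilon_i^2/s^2\pto1$.

\emph{Standard error.} In the window, $\mu-\mu_\eta$ is within $\delta_n=Mh^2/2+LR_nh^3/6=o(1)$ of the span of the regressors. Hence
\[
\max_{|X_i|\le h}|\hat\varepsilon_i-\varepsilon_i|\le C\delta_n+C\Big|N^{-1}\sum_jK_j\br_j\varepsilon_j\Big|=O_\P(\delta_n+B_nN^{-1/2})=o_\P(1).
\]
Since $\sum_iw_i^2\le Ls^2$, the triangle inequality gives $\se/s\pto1$. All bounds are uniform in the conditioning variables on the event considered, so the theorem follows.

\emph{Smoothing.} Differentiating the Gaussian density gives, for $|\mathbf v|=1$,
\[
\partial_{\mathbf v}^ka^\sigma(\bz)=\sigma^{-k}\,\E[a(\bz+\sigma\bxi)\,\mathrm{He}_k(\mathbf v'\bxi)],
\]
where the Hermite polynomial satisfies $\E[\mathrm{He}_k(\mathbf v'\bxi)^2]=k!$. This proves \eqref{eq:smooth}. The corollary follows because $nh^7\sigma^{-6}=\{h(nh)^{1/6}/\sigma\}^6$. \qed

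\medskip
We record one more fact about the weights. If $f$ is fixed and continuous at zero, then $\hat\Gamma\pto f(0)\Gamma$. Uniformly in the window,
\begin{equation}\label{eq:equiv}
Nw_i=G(X_i/h)/f(0)+o_\P(1),\qquad G=\mathbf e'\Gamma^{-1}\br K.
\end{equation}
Separating odd and even regressors shows that $G$ is odd. For $p=1$ it is the multiple of $K(u)\{\sgn(u)-cu\}$ with $\int_0^\infty G=1$, where $c$ is determined by $\int_0^\infty uG=0$. This is the local linear equivalent kernel. In both cases $c_K=\int_0^\infty G^2$.

\subsection{Proof of Theorem \ref{thm:eff}}

Write $\mathcal E_t(\varphi,x)=\E[\{Y(t)-\varphi(\bZ)\}^2|X=x]$. Expand the square, and use \eqref{eq:cross}, Assumption WS(c) and $\|\varphi^2\|\le8\|\varphi\|^2$. This gives
\begin{equation}\label{eq:transfer}
\sup_{|x|\le g}|\mathcal E_t(\varphi,x)-\mathcal E_t(\varphi,0)|\le o(1)+Cg(1+\|\varphi\|^2),
\end{equation}
where the $o(1)$ term does not depend on $\varphi$. Applying \eqref{eq:cross} to the constant function controls the conditional means. The same bound therefore holds for $\V[Y(t)-\varphi(\bZ)|X=x]$.

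Fix $\varphi\in\mathcal D$. Then
\[
\mathcal E_t(\hat a_t^\sigma,0)\le\mathcal R_t(\hat a_t)+o(1)\le\mathcal R_t(\varphi)+o_\P(1)=\mathcal E_t(\varphi,0)+o_\P(1).
\]
The first step uses \eqref{eq:transfer}, $gR_n^2\to0$, and Jensen's inequality in $\bxi$. The second is \eqref{eq:learn}. The third uses \eqref{eq:transfer} and $|\varphi(\bZ+\sigma\bxi)-\varphi(\bZ)|\le\sigma\|\varphi\||\bxi|$.

Let $\|\cdot\|_2$ be the $L^2$ norm under the distribution of $\bZ$ given $X=0$. Subtracting $\mathcal E_t(m_t,0)$ yields
\[
\|\hat a_t^\sigma-m_t\|_2^2\le\|\varphi-m_t\|_2^2+o_\P(1).
\]
Since $\mathcal D$ is dense, $\|\hat\eta-\eta_0\|_2\pto0$. By the variance form of \eqref{eq:transfer}, $s_i^2=\V[Y(t)-\eta_0(\bZ)|X=0]+o_\P(1)$ uniformly over units in the window with $T_i=t$. The result follows from \eqref{eq:equiv} and $\se/s\pto1$.

For the explicit rule, let $\mathcal D$ be the trigonometric polynomials with rational frequencies. A function orthogonal to $\mathcal D$ defines a finite signed measure whose Fourier transform vanishes at rational points, and hence everywhere. So $\mathcal D$ is dense.

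Each band contains of order $N$ units with probability tending to one. Up to an additive constant, the average squared error is a quadratic whose $O(J^2)$ coefficients are sample means of variables with bounded variance. Their largest error is $O_\P(JN^{-1/2})$. The criterion therefore differs from its population version by $O_\P(J^3N^{-1/2})=o_\P(1)$, uniformly on the constraint set. Each $\varphi\in\mathcal D$ is eventually feasible, which proves \eqref{eq:learn}. The rate conditions hold because $B_n=J$ and $R_n=O(\log^4n)$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

The map $c\mapsto\int_0^\infty(|1-cu|-u^2/2)_+^2\,du$ is continuously differentiable and tends to infinity with $|c|$. It has a minimizer $c_*$, and the first-order condition is $\int_0^\infty uq=0$. The function $q$ is bounded and compactly supported, $q(0)=1$, and $|q(u)-(1-c_*u)|\le u^2/2$.

Where $q\ne0$, we have $q=1-c_*u-\sgn(q)u^2/2$. Multiplying by $q$ and integrating gives
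\begin{equation}\label{eq:dual}
\kappa_0=\kappa+\kappa_1,\qquad\text{where}\quad\kappa_0=\int_0^\infty q,\quad\kappa_1=\tfrac12\int_0^\infty u^2|q|.
\end{equation}
Let $\psi(u)=q(u)$ for $u\ge0$ and $\psi(u)=-q(-u)$ for $u<0$. Write $v=v_n(R_n)\in[2/L,1]$, and define $h$ by
\begin{equation}\label{eq:h}
nM^2\kappa h^5=z^2v.
\end{equation}
Then $h\asymp n^{-1/5}$ and $\ell_n(v)=2Mh^2$.

\medskip\noindent\textbf{Part (a).} Choose $\eta(\bW)$ with $\|\eta\|\le R_n$ and $\V[Y-\eta(\bW)]\le v+1/n$. Use the kernel
\[
K(u)=\Big(1-\frac{u^2}{2\,\big|1-c_*|u|\big|}\Big)_+,
\]
set to zero where the denominator vanishes. Its support is bounded, and rescaling it to $[-1,1]$ changes the bandwidth only by a constant factor. Theorem \ref{thm:valid} applies with $B_n=\max(1,R_n)$, so \eqref{eq:lcb} is honest.

We have $K(u)\{\sgn(u)-c_*u\}=\psi(u)$ for $u\neq0$, and $\int_0^\infty uq=0$. The equivalent kernel in \eqref{eq:equiv} is thus $G=\psi/\kappa_0$. Under $P_n$, where $f=1/2$, it follows that
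\[
\frac M2\sum_i|w_i|X_i^2=2Mh^2\,\frac{\kappa_1}{\kappa_0}\{1+o_\P(1)\},\qquad
\se^2=\frac{4v\kappa}{nh\kappa_0^2}\{1+o_\P(1)\}.
\]
By \eqref{eq:h}, $z\,\se=2Mh^2(\kappa/\kappa_0)\{1+o_\P(1)\}$. By \eqref{eq:dual}, therefore,
\[
\tau-\hat c=\ell_n(v)-\hat\tau_1(\eta)+o_\P(\se).
\]
Under $P_n$ we have $\tau=\mathcal B=0$, so $\hat\tau_1(\eta)/\se\to_d\mathcal N(0,1)$. This proves (a).

\medskip\noindent\textbf{Part (b).} Because $v_n$ is nonincreasing, lowering $R_n$ strengthens the claim. We may thus assume that $R=R_n\le n^{1/4}$, so that $hR\to\infty$ and $h^2R\to0$. Unmarked expectations are under $P_n$.

\emph{Step 1: a direction that barely moves smooth moments.} Let $\mathcal C$ be the $L^2$ closure of the convex set $\{c+\eta(\bW):c\in\R,\ \|\eta\|\le R\}$. Let $\eta_*$ be the projection of $Y$ on $\mathcal C$, and put $\rho=Y-\eta_*$. Then $\E\rho=0$ and $\E\rho^2=v$. Every element of $\mathcal C$ lies within $2R$ of its mean almost surely, so $|\rho|\le2R+2$.

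The projection satisfies $\E[\rho F]\le\E[\rho\eta_*]$ for all $F\in\mathcal C$. Taking $F=0$ gives $\E[\rho\eta_*]\ge0$. Taking $F=\pm R\varphi(\bW)/\|\varphi\|$ gives $|\E[\rho\varphi(\bW)]|\le\|\varphi\|\,\E[\rho\eta_*]/R$. Since $\E[\rho Y]=v+\E[\rho\eta_*]$, the variable $\rho_1=\rho/\E[\rho Y]$ satisfies $|\rho_1|\le CR$ and
\begin{equation}\label{eq:rho}
\E\rho_1=0,\qquad\E[\rho_1Y]=1,\qquad\E\rho_1^2\le1/v,\qquad|\E[\rho_1\varphi(\bW)]|\le\|\varphi\|/R.
\end{equation}
We also use $\rho_2=(Y-\E[Y|\bW])/\E[\V[Y|\bW]]$, which does not move the covariates at all. It satisfies
\[
\E[\rho_2|\bW]=0,\qquad\E[\rho_2Y]=1,\qquad\E\rho_2^2\le L,\qquad|\rho_2|\le L.
\]

\emph{Step 2: the alternative.} Fix $\delta>0$. Choose an infinitely differentiable, compactly supported $\psi_1$ with $\int(\psi-\psi_1)^2\le\delta^2$. Define a design $Q_n$ by $dQ_n/dP_n=1+H$, where
\[
H=-Mh^2\big\{\psi_1(X/h)\,\rho_1+(\psi-\psi_1)(X/h)\,\rho_2\big\}.
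\]
The second term carries the discontinuity of $\psi$, so the covariate distribution does not jump. We have $\sup|H|=O(h^2R)\to0$ and $\E[H|X]=0$. Thus $Q_n$ is a probability distribution for large $n$, with the same score density as $P_n$.

\emph{Step 3: $Q_n$ satisfies Assumption WS for large $n$.} Part (a) is immediate. The outcome regression under $Q_n$ is $\E[Y]-Mh^2\psi(x/h)$. The properties of $q$ give part (b), and
\[
\tau(Q_n)=-2Mh^2=-\ell_n(v).
\]
Part (d) holds because $|Y|\le1$ and because the conditional variances in (d), which are at least $2/L$ under $P_n$, shrink by at most the factor $1-\sup|H|$.

For part (c), take $\varphi(x,\mathbf w)$ with $\|\varphi\|\le1$. Under $Q_n$,
\[
\mu_\varphi(x)=\E[\varphi(x,\bW)]-Mh^2\psi_1(x/h)F(x),\qquad F(x)=\E[\rho_1\varphi(x,\bW)].
\]
The first term has three continuous derivatives bounded by one. By \eqref{eq:rho}, $|F|\le1/R$ on $\R$, and the first three derivatives of $F$ are continuous and bounded by $\E|\rho_1|\le\sqrt L$. Landau's inequality, $\sup|F'|^2\le4\sup|F|\sup|F''|$, then gives $\sup|F'|=O(R^{-1/2})$.

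The third derivative of $h^2\psi_1(x/h)F(x)$ is
\[
h^{-1}\psi_1'''F+3\psi_1''F'+3h\psi_1'F''+h^2\psi_1F'''=O\big((hR)^{-1}+R^{-1/2}+h\big)=o(1),
\]
uniformly in $x$ and $\varphi$. Its first two derivatives are also $o(1)$. Since $L\ge2$, part (c) follows.

\emph{Step 4: testing.} We have $\int\psi^2=2\kappa$. By Minkowski's inequality, \eqref{eq:rho} and \eqref{eq:h},
\[
n\,\E H^2\le\frac{nM^2h^5}{2}\Big(\frac{\sqrt{2\kappa}+\delta}{\sqrt v}+\delta\sqrt L\Big)^2\le z^2(1+C_0\delta)^2,
\]
where $C_0=(1+\sqrt L)/\sqrt{2\kappa}$. Any subsequence has a further subsequence along which $n\,\E H^2$ converges to some $\iota^2$ with $0\le\iota\le z(1+C_0\delta)$.

Along it, $\E H=0$ and $\sup|H|\to0$. A second-order expansion and Lindeberg's theorem show that the log likelihood ratio $\sum_i\log(1+H_i)$ converges to $\mathcal N(-\iota^2/2,\iota^2)$ under $P_n$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), it converges to $\mathcal N(\iota^2/2,\iota^2)$ under $Q_n$. By the Neyman--Pearson lemma, any test with rejection probability at most $\alpha+o(1)$ under $Q_n$ has rejection probability at most $\Phi(\iota-z)+o(1)$ under $P_n$, where $\Phi$ is the standard normal distribution function.

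Apply this to the event $\{\hat c>-\ell_n(v)\}$. Under $Q_n$ it is a coverage failure, so honesty bounds its probability by $\alpha+o(1)$. Under $P_n$ it is the event $\{\tau-\hat c<\ell_n(v)\}$. Therefore
\[
\limsup_nP_n[\tau-\hat c<\ell_n(v)]\le\Phi(C_0z\delta).
\]
Letting $\delta\to0$ proves (b). \qed

\end{document}
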